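# A TWO-RESPONSE PROOF THAT TOKEN-WISE IMPORTANCE WEIGHTING PRESERVES THE PROXIMAL TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous reinforcement learning with verifiable rewards (RLVR) trains a policy on responses sampled by its predecessors. A recent theorem shows that one importance ratio per token, combined with full future KL credit, gives an expected update that vanishes exactly at the proximal optimizer, even under a mixture of stale samplers. The existing proof constructs soft values at every history, telescopes them, averages continuations over a posterior on samplers, and recovers the optimizer token by token. We prove the theorem at full strength without these constructions. If the learner is not optimal, two responses to some prompt have different regularized rewards. We take such a pair that branches as late as possible and move probability between its two branching tokens. The component of the update in that direction is the difference in regularized reward times the probability of reaching the branch point, so it is nonzero.

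## 1 INTRODUCTION

Asynchronous RLVR systems keep generating while the learner trains, so a batch can contain responses from several outdated policies (Fu et al., 2025). Weighting each token by its own importance ratio corrects the distribution of that token, but leaves its prefix and continuation stale. The expected update is therefore biased, and the bias could in principle displace the optimum or create other stationary policies.

Anonymous (2026, Theorem 1) shows that neither happens for a KL-regularized objective, under coverage and local expressiveness, if each token is charged its own log-ratio cost and all later ones. The same result appears as Theorem 1 of Bai et al. (2026). The proof first computes the optimal next-token distributions from soft values. It then shows that a stationary learner must agree with them at every history.

Our proof works with complete responses. Up to a change of baseline, every token of a response receives the same coefficient, namely the regularized reward of that response. The learner is optimal exactly when this number is constant for each prompt. It remains to show that the update detects any failure of constancy, and two responses suffice for this.

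**Contributions.** We give a short, self-contained proof of the stationary-policy theorem, covering mixtures of actor versions, shared parameters, and arbitrary history-only baselines. The proof never computes a value function or a next-token distribution of the optimizer. The theorem belongs to the works above, and our contribution is the argument.

## 2 RELATED WORK

**Proximal updates and consistency.** Yao et al. (2026) derive future KL credit for on-policy language-model training. Anonymous (2026) and Bai et al. (2026) analyze its token-weighted version through the soft path consistency of Nachum et al. (2017; 2018). Theirs is the only earlier proof of the theorem that we know of. Our choice of a latest branch point is a minimal-counterexample counterpart of their backward induction. We apply it to the constancy of one function on responses, whereas their induction solves for the policy at each history.

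The constancy of the regularized reward at the optimizer is well known. It underlies DPO (Rafailov et al., 2023). Tang et al. (2025) call it generation consistency and use its converse to identify the minimizer of a variance loss. Cao et al. (2026) use it to study when the optimizer is stationary for updates with response-level weights. We borrow this characterization and reprove it in one line. These results do not exclude other zeros of the token-weighted update.

**Policy-gradient methods.** Baseline cancellation goes back to REINFORCE (Williams, 1992). Treating past costs as a baseline is the usual reward-to-go device, which Tang et al. (2025) apply to KL costs. We use it in reverse, to put the past costs back. Degris et al. (2012) study stationary points of a single-ratio update for tabular policies, and Imani et al. (2018) show that this update can miss the optimum under function approximation. That update uses the learner's action values, while the one studied here uses returns from stale continuations.

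## 3 TOKEN-WISE IMPORTANCE WEIGHTING AND THE REGULARIZED REWARD

Let $x\sim\mathcal D$ be a prompt, $\tau=(a_1,\ldots,a_T)$ a response, and $h_i=(x,a_{<i})$ the history before token $i$. The length $T$ may depend on the response. For a terminal reward $R$, a fixed reference $\pi_k$, and $\beta>0$, the proximal objective and its optimizer are

$$
\begin{aligned}
J_k(\theta)&=\mathbb E_{x\sim\mathcal D,\,\tau\sim\pi_\theta}[R(x,\tau)]-\beta\,\mathbb E_{x\sim\mathcal D}D_{\mathrm{KL}}\big(\pi_\theta(\cdot\mid x)\,\|\,\pi_k(\cdot\mid x)\big),\\
\pi_k^*(\tau\mid x)&=\pi_k(\tau\mid x)\,e^{R(x,\tau)/\beta}/Z_k(x),
\end{aligned}\tag{1}
$$

where $Z_k(x)$ is the normalizing constant.

Each training response is generated by a random actor version $v$ with policy $\mu_v$. A single behavior policy is the case of one version. Write $\rho_j=\pi_\theta(a_j\mid h_j)/\pi_k(a_j\mid h_j)$ and let $b$ be a history-only baseline. The advantage and the expected token-wise update are

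$$
\begin{aligned}
\widehat A_i^{\mathrm{KL}}&=R(x,\tau)-b(h_i)-\beta\sum_{j=i}^T\log\rho_j,\\
M_{\mathrm{behav}}(\theta)&=\mathbb E_{x,\,v,\,\tau\sim\mu_v}\sum_{i=1}^T\frac{\pi_\theta(a_i\mid h_i)}{\mu_v(a_i\mid h_i)}\,\widehat A_i^{\mathrm{KL}}\,\nabla_\theta\log\pi_\theta(a_i\mid h_i).
\end{aligned}\tag{2}
$$

**Theorem 1** (Stationary policy of the token-wise update; Anonymous, 2026; Bai et al., 2026)**.** *Under conditions (A1)–(A4) of Appendix A.1, for every behavior policy or mixture of actor versions,*

$$M_{\mathrm{behav}}(\theta)=0\quad\Longleftrightarrow\quad\pi_\theta=\pi_k^*.$$

*The same equivalence holds for $\nabla J_k(\theta)$, although the two fields can differ at other policies.*

Appendix A.2 proves the equivalence, and Appendix A.3 verifies the last sentence.

**Remark 2.** Stale sampling is hard to analyze because it changes how continuations are averaged. The proof evaluates these averages only where the regularized reward $R-\beta\log(\pi_\theta/\pi_k)$ is constant, so the distribution of the continuation is irrelevant. At the optimizer, this is the case after every token. At any other policy, it is the case after the latest branch point at which two responses differ in regularized reward.

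**Comparison with the earlier proof.** Table 1 lists what the argument removes. The form of the KL regularizer is used only in Step 1 of our proof. Steps 2 and 3 hold for an arbitrary real function on responses.

Table 1: Ingredients of the two proofs. Numbers beginning with D refer to Anonymous (2026).

| Earlier proof | Present proof |
|---|---|
| Partition functions, soft values, and soft action values at all histories, giving the token-level optimizer (D.8–D.11) | The definition of $\pi_k^*$ in Equation (1) |
| Telescoping of soft values along suffixes (D.12–D.14) | A change of baseline |
| Posterior weights on versions and mixed continuation values (D.16–D.17) | An importance weight has a known mean |
| Zeros of each softmax block, removal of its shift direction, and transfer to shared parameters | One direction in parameter space |
| Backward induction identifying every next-token distribution | One extremal pair of responses |

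## 4 CONCLUSION

The token-wise update vanishes exactly when all responses to each prompt have the same regularized reward, and this property characterizes the proximal optimizer. At any other policy, two responses exhibit a nonzero component of the update. Convergence of the tabular flow is a separate result (Anonymous, 2026, Theorem D.3), which we neither use nor reprove.

## REPRODUCIBILITY STATEMENT

Section 3 and Appendix A contain every definition, assumption, and proof step. No cited result is used in the proof.

## A THE STATIONARY POLICY OF THE TOKEN-WISE UPDATE

We restate the conditions of Anonymous (2026), prove the equivalence, and then compare the update with the exact gradient.

### A.1 Assumptions for Theorem 1

**(A1) Finiteness and support.** There are finitely many prompts, each of positive probability. The responses to a prompt are the leaves of a finite token tree and have fixed rewards. The fixed reference and the learner are positive on every allowed token.

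**(A2) Coverage.** The sampling process reaches each nonterminal history $h$ with probability $d(h)>0$, including the probability of its prompt. Every version that can reach $h$ is positive on all tokens allowed there. The denominators in Equation (2) are the probabilities actually used for sampling.

**(A3) Expressiveness.** The learner class contains $\pi_k^*$. Let $z(\theta)$ list the next-token log odds at all nonterminal histories, relative to one fixed token at each history. The Jacobian $Dz(\theta)$ has full row rank at every parameter considered.

**(A4) Population update.** The update is the exact expectation in Equation (2), with no truncation, clipping, or group normalization. The sampling law, baseline, and advantage are not differentiated.

### A.2 The Two-Response Argument

We regard a response as including its prompt, and write $ha$ for the history $h$ followed by the token $a$.

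*Proof of Theorem 1.* Fix $\theta$ and define the regularized reward

$$
G(\tau)=R(x,\tau)-\beta\sum_{j=1}^T\log\rho_j=\beta\log Z_k(x)-\beta\log\frac{\pi_\theta(\tau\mid x)}{\pi_k^*(\tau\mid x)}.\tag{A.1}
$$

**Step 1: express both conditions through $G$.** Proportional probability distributions are equal, so $\pi_\theta=\pi_k^*$ if and only if $G$ is constant on the responses to each prompt.

The advantage is $\widehat A_i^{\mathrm{KL}}=G(\tau)-c(h_i)$, where $c(h_i)=b(h_i)-\beta\sum_{j<i}\log\rho_j$ depends only on $h_i$. Using $\pi_\theta\nabla\log\pi_\theta=\nabla\pi_\theta$ and grouping Equation (2) by history and token gives

$$
M_{\mathrm{behav}}(\theta)=\sum_{h,a}W(h,a)\,\nabla\pi_\theta(a\mid h),\qquad
W(h,a)=\mathbb E\left[\frac{\mathbf 1\{\tau\text{ begins with }ha\}}{\mu_v(a\mid h)}\big(G(\tau)-c(h)\big)\right].\tag{A.2}
$$

Given the version $v$ and the event that $h$ is reached, the next token is $a$ with probability $\mu_v(a\mid h)$. The fraction in (A.2) therefore has mean $d(h)$, and so

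$$
G=g\text{ on all responses beginning with }ha\quad\Longrightarrow\quad W(h,a)=d(h)\big(g-c(h)\big).\tag{A.3}
$$

**Step 2: cancel the update when $G$ is constant.** If $G$ is constant for each prompt, (A.3) shows that $W(h,a)$ does not depend on $a$. Since $\sum_a\nabla\pi_\theta(a\mid h)=\nabla 1=0$, we get $M_{\mathrm{behav}}(\theta)=0$.

**Step 3: compare two responses when it is not.** Among the finitely many pairs $\sigma,\sigma'$ of responses to a common prompt with $G(\sigma)\ne G(\sigma')$, choose one whose common prefix $h$ is longest. Let $a\ne a'$ be their next tokens. A response beginning with $ha$ shares a longer prefix with $\sigma$, so its regularized reward equals $G(\sigma)$. Likewise, $G=G(\sigma')$ on all responses beginning with $ha'$.

Move probability $t$ from $a'$ to $a$ at $h$, leaving all other next-token probabilities of $\pi_\theta$ unchanged. For small $|t|$ this gives a positive policy, whose log odds $z_t$ are smooth in $t$. By full row rank, there is a direction $u$ with $Dz(\theta)u=\dot z_0$. Token probabilities are smooth functions of the log odds, so $u^\top\nabla\pi_\theta$ equals $1$ at $(h,a)$, equals $-1$ at $(h,a')$, and vanishes elsewhere. Equations (A.2) and (A.3) now give

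$$
u^\top M_{\mathrm{behav}}(\theta)=W(h,a)-W(h,a')=d(h)\big(G(\sigma)-G(\sigma')\big)\ne0.
$$

Hence $M_{\mathrm{behav}}(\theta)\neq0$ whenever $\pi_\theta\ne\pi_k^*$. □

### A.3 Comparison with the Proximal Gradient

**The stationary policies agree.** We have $J_k(\theta)=\mathbb E_{\pi_\theta}G$. By (A.1), this equals $\beta\,\mathbb E_x[\log Z_k(x)-D_{\mathrm{KL}}(\pi_\theta\|\pi_k^*)]$, which confirms that $\pi_k^*$ is the unique maximizer. Since $\nabla G=-\beta\nabla\log\pi_\theta(\tau\mid x)$,

$$
\nabla J_k(\theta)=\mathbb E_{\pi_\theta}\sum_{i=1}^T\big(G(\tau)-\beta\big)\nabla\log\pi_\theta(a_i\mid h_i).
$$

This is the field (A.2) with $\mu_v=\pi_\theta$ and $c\equiv\beta$. Steps 2 and 3 therefore show that $\nabla J_k(\theta)=0$ if and only if $\pi_\theta=\pi_k^*$.

**The fields can differ.** Take one prompt, two binary tokens, $R=a_1a_2$, $b=0$, and a uniform reference. Let $\theta$ list the log odds of token $1$ at the root, after $0$, and after $1$. Let the behavior policy draw the first token uniformly and set the second to $1$ with probability $q\in(0,1)$. At $\theta=0$ all log ratios vanish, so only the response $(1,1)$ contributes to Equation (2). It has probability $q/2$, its importance ratios are $1$ and $1/(2q)$, and each of its scores is $1/2$ in the corresponding coordinate. Thus

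$$
M_{\mathrm{behav}}(0)=(q/4,\;0,\;1/8),\qquad\nabla J_k(0)=(1/8,\;0,\;1/8).
$$

These differ whenever $q\ne1/2$, which completes the last sentence of Theorem 1. □
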